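# A Short Proof of Selection Consistency for the Pseudolikelihood Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several experiments share a large set of predictors, and one wishes to find those that matter in at least one experiment. Gao & Carroll (2017) proposed a pseudolikelihood information criterion for this purpose. Their main theorem states that it selects the true model even when the size of that model diverges. We give a short, self-contained proof. The gain from adding irrelevant predictors is bounded by the score statistic at the fitted true model, so neither a quadratic approximation of each maximized pseudolikelihood nor a deviation theorem for quadratic forms is needed. Two lemmas suffice, one from Chernoff's bound and one from Jensen's inequality. The argument also lowers the constant in the penalty from $6$ to any number above $2/K$, where $K$ is the number of experiments, and this threshold cannot be lowered in general.

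## 1. INTRODUCTION

Two examples show what an information criterion has to control.

*Example 1.* In each of $K$ independent experiments, $n$ subjects supply $p_n$-variate normal vectors with identity covariance. Only $q_n=o(p_n)$ coordinates have a nonzero mean in some experiment. Adding any other coordinate to the true model raises twice the maximized loglikelihood by a $\chi^2_K$ variable. These variables are independent, so the largest is $\{2+o_p(1)\}\log p_n$, whatever the value of $q_n$.

*Example 2.* Each subject gives $K$ correlated responses, some binary and some continuous. We add up the marginal loglikelihoods of their regressions on $p_n$ predictors, of which $q_n$ are relevant. The sum is not quadratic, and fitting the relevant predictors already raises it by an amount of order $q_n$, possibly far more than $\log p_n$. Does an irrelevant predictor still contribute only a multiple of $\log p_n$?

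Theorem 3 of Gao & Carroll (2017) answers this affirmatively for general smooth marginal likelihoods. Their proof passes through seven lemmas. It approximates the maximized pseudo-loglikelihood of every model by a quadratic form, subtracts two such forms, and applies the deviation theorem of Spokoiny & Zhilova (2013). We know of no other proof at this level of generality. Statement numbers and comments below refer to the arXiv version of their paper.

The closest related work concerns generalized linear models. Chen & Chen (2012) and Luo & Chen (2013) combined tail bounds for the score with an assumption that the Hessian is locally stable. Barber & Drton (2015) developed this approach for logistic regression, using a covering argument and obtaining the leading constant of Example 1. Fan & Tang (2013) found a sufficient order for the penalty by a decoupling inequality. Li & Lu (2026) used coverings and projected scores for Bayesian selection, assuming concavity and a uniform relative Hessian error $\varepsilon_n$ with $\varepsilon_n(q_n+\log p_n)=o(\log p_n)$. These results use the exponential family form or assume uniform control of the Hessian, and neither is available here.

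Our proof expands the pseudo-loglikelihood of an over-fitting model around the estimate under the true model. The contribution of order $q_n$ then never appears and need not be cancelled. What remains is the score statistic of Rao (1948), which is insensitive to first order to the fitted parameters (Neyman, 1959). Andresen & Spokoiny (2014) used this insensitivity in growing dimension, and Elenberg et al. (2018) bounded likelihood gains by the gradient at a restricted maximizer in their study of greedy selection.

We bound the score by the standard covering argument. To pass from pointwise moment conditions to a uniform bound on the Hessian, we average over segments, as in the usual proof of Morrey's inequality (Gilbarg & Trudinger, 2001, Ch. 7). Combining such averages with Jensen's inequality goes back to Garsia et al. (1970). The tools are thus classical, and our contribution is the short route they give to the theorem.

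## 2. PSEUDOLIKELIHOOD FORMULATION OF THE SELECTION PROBLEM

Let $K$ be fixed and $p_n\to\infty$, and write $L=\log p_n$. Subjects are independent, but the observations $Y_{1i},\ldots,Y_{Ki}$ on subject $i$ may be dependent. Experiment $k$ has marginal density $f_k(\cdot\,;\theta_k)$, where $\theta_k=(\theta_{k1},\ldots,\theta_{kp_n})$. Given weights $w_k>0$ and indicators $Z_{ki}$ of which observations are available, the pseudo-loglikelihood is
$$
\ell(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\sum_{k=1}^K w_kZ_{ki}\log f_k(Y_{ki};\theta_k).
$$

A model $s\subseteq\{1,\ldots,p_n\}$ sets $\theta_{kj}=0$ for all $k$ and all $j\notin s$, leaving $d_s=K|s|$ free parameters. The true parameter is $\theta^*$, and $T$, of size $q_n$, is the smallest model containing it. The candidates form a collection $\mathcal S$ that contains $T$ and whose members have size at most $s_n$. The over-fitting and under-fitting candidates are
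$$
S_+=\{s\in\mathcal S:s\supsetneq T\},\qquad S_-=\{s\in\mathcal S:s\not\supseteq T\}.
$$

Let $\theta_s^*$ maximize $E\{\ell(\theta)\}$ in model $s$, and let $N_s$ be the closed ball in that model with centre $\theta_s^*$ and fixed radius $\delta>0$. We assume the regularity conditions of Appendix 1, under which $\theta_s^*=\theta^*$ whenever $s\supseteq T$. With $\nabla_s$ denoting differentiation in the free parameters of $s$, put
$$
U_s=\nabla_s\ell(\theta_s^*),\quad V_s=n^{-1}\operatorname{cov}(U_s),\quad H_s(\theta)=-n^{-1}E\{\nabla_s^2\ell(\theta)\},\quad H_s=H_s(\theta_s^*).
$$
The criterion of Gao & Carroll (2017) is
$$
\text{pseu-BIC}(s)=-2\ell(\hat\theta_s)+d_s^*\gamma_n,\qquad d_s^*=\operatorname{tr}(H_s^{-1}V_s).
$$

We take $\hat\theta_s$ to maximize $\ell$ over $N_s$. We shall show that, with probability tending to one, it is for every $s$ the only root of the score equation in $N_s$. It is therefore the estimate used in their proof, namely the consistent root in their Lemma A1. It is also the global maximizer whenever that lies in $N_s$, in particular when $\ell$ is concave.

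Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_1$ is the sum of absolute coordinates. The positive constants $c$ and $C$ may change from line to line but do not depend on $n$ or $s$. All $O_p$ and $o_p$ statements are uniform over models: $X_s=O_p(a_s)$ means that $|X_s|\le\xi_na_s$ for all $s$, with a single $\xi_n=O_p(1)$.

## 3. CONSISTENCY OF THE INFORMATION CRITERION

We use the moment condition of Gao & Carroll (2017).

**Definition 1.** A family of random vectors is *cumulant bounded* if there are common constants $C$ and $\delta_0>0$ such that each cumulant generating function has first and second partial derivatives bounded in absolute value by $C$ at the origin, and third partial derivatives so bounded on $\|t\|\le\delta_0$.

**Assumption 1.** As $n$, $i$, $s\in\mathcal S$ and $\theta\in N_s$ vary, the following form a cumulant bounded family: $\ell_i(\theta_s^*)$, the vector $\nabla_s\ell_i(\theta_s^*)$, each entry of $\nabla_s^2\ell_i(\theta_s^*)$, and each entry of $\nabla_s^3\ell_i(\theta)$. The eigenvalues of $V_s$ and of $H_s(\theta)$, $\theta\in N_s$, lie in $[c,C]$.

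This is contained in their Assumption 3. It concerns each fixed $\theta$ separately, and places no moment condition on a supremum over $\theta$.

**Assumption 2.** The model sizes satisfy $s_n^4L=o(n)$ and $q_n^5=o(n)$.

**Assumption 3.** The separation $\Delta_n=\min_{s\in S_-}E\{\ell(\theta^*)-\ell(\theta_s^*)\}$ satisfies $\Delta_n/(ns_nL)^{1/2}\to\infty$.

The rate for $q_n$ follows from their Assumption 2, and the other two requirements are their Assumption 4.

For $s\in S_+$, let $m_s=|s|-q_n$, and let $D_s$ be the $d_T\times d_s$ matrix that extracts the coordinates of $T$. Then $H_T=D_sH_sD_s^\top$ and $V_T=D_sV_sD_s^\top$. Define
$$
M_s=H_s^{-1}-D_s^\top H_T^{-1}D_s,\qquad B_s=V_s^{1/2}M_sV_s^{1/2},\qquad \tau_s=\lambda_{\max}(B_s),
$$
$$
\omega=\max_{s\in S_+}\frac{\tau_s}{\operatorname{tr}(B_s)/(d_s-d_T)},
$$
with $\omega=1$ if $S_+$ is empty.

The matrix $H_s^{1/2}M_sH_s^{1/2}$ is the orthogonal projection whose kernel is the column space of $H_s^{1/2}D_s^\top$. Hence $M_s$ is nonnegative definite of rank $Km_s$, and the nonzero eigenvalues of $M_s$ and $B_s$ lie in $[c,C]$. In particular, $1\le\omega\le C$. Directly from the definitions,
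$$
M_sH_sD_s^\top=0,\qquad d_s^*-d_T^*=\operatorname{tr}(B_s)\ge Km_s\tau_s/\omega. \tag{1}
$$

The first lemma controls the scores, and the second the pseudo-loglikelihoods and their Hessians.

**Lemma 1.** *Under Assumptions 1 and 2, $\|U_s\|^2=O_p(nd_sL)$ for $s\in\mathcal S$. For any fixed $a>2$, with probability tending to one,*
$$
U_s^\top M_sU_s\le a\,n\,\tau_sm_sL\qquad\text{for all }s\in S_+.
$$

**Lemma 2.** *Under Assumptions 1 and 2, for $s\in\mathcal S$,*
$$
\ell(\theta_s^*)-E\{\ell(\theta_s^*)\}=O_p\{(ns_nL)^{1/2}\},\qquad
\sup_{\theta\in N_s}\|\nabla_s^2\ell(\theta)+nH_s(\theta)\|=O_p\{d_s^2(nL)^{1/2}\}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\gamma_n=O(\log p_n)$, and that*
$$
\liminf_{n\to\infty}\frac{K\gamma_n}{\omega\log p_n}>2. \tag{2}
$$
*Then, as $n\to\infty$,*
$$
\operatorname{pr}\Big\{\min_{s\in\mathcal S,\ s\ne T}\text{pseu-BIC}(s)>\text{pseu-BIC}(T)\Big\}\to1.
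$$

The penalties of Gao & Carroll (2017) are $\gamma_n=6\omega(1+\gamma)\log p_n$, for fixed $\gamma>0$, and $\gamma_n=6\omega(\log p_n+\log\log p_n)$. Both are $O(\log p_n)$ because $\omega$ is bounded, and for both the left side of (2) is at least $6K$. Theorem 1 therefore contains their Theorem 3.

The threshold in (2) is sharp. In Example 1, take unit weights and densities with respect to the standard normal law. Then Assumption 1 holds, $\omega=1$, and an additional predictor costs $K\gamma_n$. If $\limsup K\gamma_n/\log p_n<2$, some model with one irrelevant predictor is preferred to $T$ with probability tending to one.

The proof also settles two points that the original argument leaves open. First, subtracting two quadratic approximations with relative errors $o_p(1)$ leaves an error $o_p(q_n)$, which need not be small compared with $\log p_n$. We make no such subtraction. Second, their Lemma A6 bounds third derivatives at fixed parameter values but is applied at data-dependent ones. Lemma 2 holds simultaneously at all points of $N_s$.

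Some localization of $\hat\theta_s$, as in their proof and ours, is unavoidable. In Example 1, take $K=1$, $p_n=n$, $\theta^*=(1,0,\ldots,0)$, $\delta=1/2$, and all models of size at most two. When $\theta_{12}>1$, replace the law of the second coordinate by the one with Lebesgue density proportional to $|y-\theta_{12}|^{-1/2}\exp(-|y-\theta_{12}|)$. This preserves identifiability and changes neither the points $\theta_s^*$ nor the likelihood on any $N_s$, so the assumptions are unaffected. Yet the likelihood of model $\{1,2\}$ is unbounded as soon as one observed second coordinate exceeds $1$.

## APPENDIX 1

### *Regularity conditions*

Both conditions below belong to the setting of Gao & Carroll (2017, §§2 and 4).

*Condition 1.* The marginal densities are correctly specified at $\theta^*$. For each $s\in\mathcal S$, the maximizer $\theta_s^*$ is unique.

*Condition 2.* For each $s\in\mathcal S$, the ball $N_s$ lies in the parameter space of model $s$, and each $\ell_i$ is almost surely three times differentiable on it.

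Condition 1 and the nonnegativity of each marginal Kullback–Leibler divergence give $\theta_s^*=\theta^*$ for $s\supseteq T$.

An everywhere differentiable function on a compact interval is the integral of its derivative whenever that derivative is integrable (Rudin, 1987, Theorem 7.21). By Assumption 1, the third derivatives of $\ell_i$ have bounded absolute means. Taylor's formula with integral remainder thus holds almost surely along any given segment of $N_s$, and Fubini's theorem permits taking expectations in it. Since $\theta_s^*$ is an interior maximizer, this gives $E(U_s)=0$. It also bounds each entry of $H_s(\theta)-H_s$ by $C\|\theta-\theta_s^*\|_1$, so that
$$
\|H_s(\theta)-H_s\|\le Cd_s^{3/2}\|\theta-\theta_s^*\|\qquad(\theta\in N_s). \tag{A1}
$$

## APPENDIX 2

### *Proof of the theorem*

*Proof of Theorem 1.* We first locate the estimates. By Assumption 2, $d_s^2(nL)^{1/2}=o(n)$. Lemma 2 then shows that, with probability tending to one, all eigenvalues of $-\nabla_s^2\ell$ are at least $cn$ throughout $N_s$, for every $s$. On this event,
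$$
0\le\ell(\hat\theta_s)-\ell(\theta_s^*)\le\|U_s\|\,\|\hat\theta_s-\theta_s^*\|-cn\|\hat\theta_s-\theta_s^*\|^2/2.
$$
Thus $\|\hat\theta_s-\theta_s^*\|\le2\|U_s\|/(cn)$, and Lemma 1 gives
$$
\|\hat\theta_s-\theta_s^*\|^2=O_p(d_sL/n),\qquad \ell(\hat\theta_s)-\ell(\theta_s^*)=O_p(d_sL). \tag{A2}
$$
So, with probability tending to one, every $\hat\theta_s$ is interior to $N_s$, and by strict concavity it is the only root of the score equation there. For the true model, $E\|U_T\|^2=n\operatorname{tr}(V_T)\le Cnq_n$. Hence $h=\hat\theta_T-\theta^*$, regarded as a vector of length $d_T$, satisfies $\|h\|^2=O_p(q_n/n)$.

*Under-fitting models.* Let $s\in S_-$. We have $\ell(\hat\theta_T)\ge\ell(\theta^*)$, $d_s^*\ge0$ and $d_T^*\gamma_n=O(s_nL)$. Lemma 2 and (A2) therefore give
$$
\text{pseu-BIC}(s)-\text{pseu-BIC}(T)\ge2\Delta_n-O_p\{(ns_nL)^{1/2}+s_nL\}.
$$
By Assumption 3 and $s_nL=o(n)$, the right side is positive with probability tending to one.

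*Over-fitting models.* Let $s\in S_+$. By Lemma 2, (A1) and (A2),
$$
\|\nabla_s^2\ell(\theta)+nH_s\|=O_p\{d_s^2(nL)^{1/2}\}=o_p(n), \tag{A3}
$$
uniformly over the triangle in $N_s$ with vertices $\theta^*$, $\hat\theta_T$ and $\hat\theta_s$. We expand along two of its sides.

Put $G_s=\nabla_s\ell(\hat\theta_T)$ and $b=\hat\theta_s-\hat\theta_T$. Expanding $\ell$ from $\hat\theta_T$ to $\hat\theta_s$ and completing the square,
$$
\begin{aligned}
2\{\ell(\hat\theta_s)-\ell(\hat\theta_T)\}
&=2G_s^\top b-\{1+o_p(1)\}\,n\,b^\top H_sb\\
&\le\{1+o_p(1)\}\,n^{-1}G_s^\top H_s^{-1}G_s\\
&=\{1+o_p(1)\}\,n^{-1}G_s^\top M_sG_s .
\end{aligned}\tag{A4}
$$
The last equality holds because $D_sG_s=\nabla_T\ell(\hat\theta_T)=0$.

Next, integrating the Hessian from $\theta^*$ to $\hat\theta_T$ and using (A3),
$$
G_s=U_s-nH_sD_s^\top h+R_s,\qquad \|R_s\|^2=O_p(d_s^4nL)\|h\|^2=O_p(d_s^4q_nL).
$$
Now $d_s=K(q_n+m_s)$ and
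$$
(q_n+m_s)^4q_n\le8(q_n^5+m_s^4q_n)\le8m_s(q_n^5+s_n^4),
$$
so Assumption 2 gives $\|R_s\|^2=o_p(nm_sL)$. By (1), $M_s$ annihilates the term containing $h$, and therefore
$$
\|M_s^{1/2}G_s\|\le\|M_s^{1/2}U_s\|+C\|R_s\|.
$$

Choose $a$ strictly between $2$ and the left side of (2). Since $\tau_s\ge c$, Lemma 1 and (A4) yield
$$
2\{\ell(\hat\theta_s)-\ell(\hat\theta_T)\}\le\{a+o_p(1)\}\tau_sm_sL .
$$
Combining this with the inequality in (1),
$$
\text{pseu-BIC}(s)-\text{pseu-BIC}(T)\ge\Big\{\frac{K\gamma_n}{\omega L}-a-o_p(1)\Big\}\tau_sm_sL .
$$
With probability tending to one, this is positive for all $s\in S_+$. ∎

## APPENDIX 3

### *Proofs of the lemmas*

Let $X$ be the centred sum of $n$ independent vectors from a cumulant bounded family. Taylor's theorem, applied to each cumulant generating function, gives
$$
\log E\{\exp(t^\top X)\}\le t^\top\operatorname{cov}(X)\,t/2+Cn\|t\|_1^3\qquad(\|t\|\le\delta_0). \tag{A5}
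$$
Both proofs start from this inequality, with $n$ sufficiently large.

*Proof of Lemma 1.* We treat the two claims together. For the first, let $M$ be the identity and $m=|s|$, the empty model being trivial. For the second, let $M=M_s$ and $m=m_s$. In either case $M$ has rank $Km$, and at most $p_n^m$ models share a given value of $m\ge1$. Put $\tau=\lambda_{\max}(M^{1/2}V_sM^{1/2})$, which is at most $C$ in the first case and equals $\tau_s$ in the second.

Fix $\eta\in(0,1)$. A maximal $\eta$-separated subset of the unit sphere in the range of $M$ has at most $(3/\eta)^{Km}$ points, by comparison of volumes. Every point of that sphere is within $\eta$ of this net. Hence every $z$ in the range satisfies $(1-\eta)\|z\|\le\max_u u^\top z$, where $u$ runs over the net.

For such a $u$, let $v=\tau^{-1/2}M^{1/2}u$. Then $v^\top V_sv\le1$, so $\|v\|\le C$ and $\|v\|_1\le Cs_n^{1/2}$. Set $x=(1+\eta)mL$ and $t=(2x/n)^{1/2}v$, whose norm tends to zero uniformly. Markov's inequality and (A5) give
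$$
\operatorname{pr}\{v^\top U_s>(2nx)^{1/2}\}
\le\exp\{-x+Cx(xs_n^3/n)^{1/2}\}\le p_n^{-(1+\eta/2)m},
$$
because $xs_n^3/n\le2s_n^4L/n\to0$. The sum of these probabilities over all models and net points is at most
$$
\sum_{m\ge1}\{(3/\eta)^Kp_n^{-\eta/2}\}^m\to0.
$$
Taking $z=M^{1/2}U_s$, we conclude that, with probability tending to one,
$$
U_s^\top MU_s\le2(1+\eta)(1-\eta)^{-2}\,n\tau mL
$$
for all the models concerned. Choosing $\eta$ small enough proves both claims. ∎

*Proof of Lemma 2.* For the empty model only the first claim has content, and it follows from Chebyshev's inequality. So let $d=d_s\ge1$. Write $\zeta=\ell-E(\ell)$, and let $\zeta_{jk}$ and $\zeta_{jkl}$ be the centred second and third partial derivatives of $\ell$ in the free parameters of $s$. Let $\mu$ be the uniform distribution on $N_s$, put $\lambda=(dL/n)^{1/2}$, and define
$$
W(\theta)=\max_{j,k,l}\big\{|\zeta(\theta_s^*)|,\ |\zeta_{jk}(\theta_s^*)|,\ |\zeta_{jkl}(\theta)|\big\},\qquad
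J_s=\int e^{\lambda W(\xi)}\mu(\mathrm d\xi).
$$

For fixed $\theta$, $W(\theta)$ is the maximum of at most $3d^3$ variables $|X|$. Since $\lambda\to0$, (A5) gives $E(e^{\lambda|X|})\le2e^{Cn\lambda^2}=2p_n^{Cd}$ for each of them. By Fubini's theorem, $E(J_s)\le p_n^{C_0d}$ for a constant $C_0$, and hence
$$
\operatorname{pr}\{J_s>p_n^{(C_0+2)d}\}\le p_n^{-2|s|}.
$$
These probabilities sum to at most $\sum_{m\ge1}p_n^{-m}\to0$. We may therefore work on the event that $\log J_s\le Cd_sL$ for all nonempty $s$. The rest of the argument is deterministic.

For any $\theta\in N_s$ and $0<t\le1$, the map $\xi\mapsto\theta+t(\xi-\theta)$ sends $N_s$ into itself and has Jacobian $t^d$. Jensen's inequality and a change of variables give
$$
\int W\{\theta+t(\xi-\theta)\}\,\mu(\mathrm d\xi)\le\lambda^{-1}\log(t^{-d}J_s).
$$
Since $\int_0^1\log(1/t)\,\mathrm dt=1$, it follows that
$$
\int\!\!\int_0^1W\{\theta+t(\xi-\theta)\}\,\mathrm dt\,\mu(\mathrm d\xi)\le\lambda^{-1}(d+\log J_s)\le C(ndL)^{1/2}. \tag{A6}
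$$
The quantities $|\zeta(\theta_s^*)|$ and $|\zeta_{jk}(\theta_s^*)|$ are lower bounds for $W$, so both are at most $C(ndL)^{1/2}$. This proves the first claim.

For the second, integrate along the segment from $\theta$ to $\xi\in N_s$, as in Appendix 1. Because $\|\xi-\theta\|_1\le2\delta d^{1/2}$,
$$
|\zeta_{jk}(\theta)-\zeta_{jk}(\xi)|\le2\delta d^{1/2}\int_0^1W\{\theta+t(\xi-\theta)\}\,\mathrm dt,
$$
the inequality being trivial if the integral is infinite. By (A6), the average of the left side over $\xi$ is at most $Cd(nL)^{1/2}$. The same holds with $\theta_s^*$ in place of $\theta$. The triangle inequality and the bound on $|\zeta_{jk}(\theta_s^*)|$ now give $|\zeta_{jk}(\theta)|\le Cd(nL)^{1/2}$ for all $j$, $k$ and $\theta\in N_s$. The $\zeta_{jk}(\theta)$ are the entries of $\nabla_s^2\ell(\theta)+nH_s(\theta)$, whose spectral norm is at most $d$ times its largest absolute entry. ∎
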